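# A SHORT PROOF OF THE ASYMPTOTIC MINIMAXITY OF WAVELET ESTIMATORS WITH SAMPLED DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Donoho and Johnstone (1999) showed that minimax results for coordinatewise wavelet estimators over Besov and Triebel balls pass, with exact constants, from the white noise model to equispaced regression. Their argument rests on a sharp bound for the empirical wavelet transform as an operator on Besov and Triebel spaces. We prove their lower and upper risk bounds, for the same balls and the same four estimator classes, without such a bound.

The main tool is a one-dimensional inequality. After a simple truncation, any scalar rule tolerates a bias in its input, at a cost of a logarithmic factor times the squared bias. A crude $L^2$ estimate of the interpolation error then suffices.

*Key words and phrases:* Besov spaces, limited translation, minimax estimation, sampled data, thresholding, wavelets, white noise model.

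## 1. Introduction

Consider the regression observations

$$\tilde y_i=f(t_i)+\sigma\tilde z_i,\qquad t_i=i/n,\quad i=0,\dots,n, \tag{1.1}$$

with independent $N(0,1)$ errors $\tilde z_i$, together with their white noise counterpart

$$Y(dt)=f(t)\,dt+\epsilon W(dt),\qquad t\in[0,1],\quad \epsilon=\sigma/\sqrt n. \tag{1.2}$$

Write $\tilde M(n,\mathcal F)$ and $M(\epsilon,\mathcal F)$ for the minimax risk $\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|_2^2$ in (1.1) and (1.2) respectively. Throughout, $\mathcal F$ is the ball of radius $C>0$ in a Besov space $B^\alpha_{p,q}[0,1]$ or a Triebel space $F^\alpha_{p,q}[0,1]$, with the wavelet norms of Section 2, and

$$\alpha>1/p,\quad 1\le p,q\le\infty,\qquad\text{or}\qquad \alpha=p=q=1. \tag{1.3}$$

We put $r=2\alpha/(2\alpha+1)$.

The main result of Donoho and Johnstone (1999), cited below as DJ, compares the two problems. It has two halves, which we state under their original numbers and prove from first principles.

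### 1.1. Lower bounds

**Theorem 1.1.** *Under* (1.3),
$$\tilde M(n,\mathcal F)\ge M(\epsilon,\mathcal F)(1+o(1)),\qquad n\to\infty.$$

### 1.2. Upper bounds

Let $(\psi_I)$ be the wavelet basis and $y_I=\int\psi_I\,dY$. A coordinatewise estimator has the form $\sum_I\eta_I(y_I)\psi_I$, where all the scalar rules $\eta_I$ come from one of four classes $\mathcal E$.

| Class | Description | $\eta(y)$ |
|---|---|---|
| $\mathcal E_L$ | linear | $ay$ |
| $\mathcal E_S$ | soft threshold | $\mathrm{sgn}(y)(\lvert y\rvert-\kappa)_+$ |
| $\mathcal E_H$ | hard threshold | $y1\{\lvert y\rvert\ge\kappa\}$ |
| $\mathcal E_N$ | general | any measurable function |

With sampled data, $y_I$ is replaced by the empirical coefficient $y_I^{(n)}$ of Section 4.1, and the sum stops at a cutoff level. The coefficients used in DJ are a special case. Let $M_{\mathcal E}(\epsilon,\mathcal F)$ and $\tilde M_{\mathcal E}(n,\mathcal F)$ be the minimax risks among such estimators in the two models.

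**Theorem 1.2.** *Under* (1.3), *for each of the four classes,*
$$\tilde M_{\mathcal E}(n,\mathcal F)\le M_{\mathcal E}(\epsilon,\mathcal F)(1+o(1)),\qquad n\to\infty.$$

The proof gives somewhat more, since it compares risks at each $f\in\mathcal F$; see (4.3).

### 1.3. Implications

**Corollary 1.3.** *Under* (1.3), *if $M_{\mathcal E}(\epsilon,\mathcal F)\le(\Lambda+o(1))M(\epsilon,\mathcal F)$, then $\tilde M_{\mathcal E}(n,\mathcal F)\le(\Lambda+o(1))\tilde M(n,\mathcal F)$.*

This follows by chaining the two theorems. The white noise results of Donoho and Johnstone (1998) supply the hypothesis in three cases:

- $\Lambda=1$ for $\mathcal E_N$ on Besov balls with $p\le q$;
- $\Lambda=\Lambda(p,q)$ for $\mathcal E_S$ and $\mathcal E_H$;
- $\Lambda=1.25$ for $\mathcal E_L$ on Besov balls with $p,q\ge2$.

These give Corollaries 1.3–1.5 of DJ. The white noise results play no part in our proofs of the theorems.

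### 1.4. How much precision is needed

For the upper bound, DJ show that the means of the empirical coefficients lie in a ball of radius $C(1+o(1))$, and apply the minimax rule for that ball. This takes entrywise estimates of the empirical transform and interpolation of operators. It also takes a proof, class by class, that the minimax risk increases with the noise level. Johnstone (2019, Chapter 15) gives a streamlined account which, as we recall it, uses a projected white noise model and keeps this plan for the upper bound. These two treatments are the closest to ours.

Le Cam equivalence (Brown and Low (1996), Reiß (2008)) cannot replace them. It concerns bounded losses, and it fails within (1.3), both for $\alpha\le1/2$ and for $\alpha=p=q=1$; see Reiß (2008, Section 3.3).

However, the risk of a coordinatewise estimator depends only on one-dimensional marginal laws, and we compare these directly. Where the bias of a coefficient is small relative to the noise, the two marginal densities have ratio close to one, except far in the tails. Elsewhere the entire risk of a truncated rule can be charged to the squared bias. So we never estimate the Besov or Triebel norm of the empirical coefficients. The norm estimates of DJ (their Theorems 1.6 and 6.1) are neither used nor reproved. We also need no monotonicity in the noise level, no vanishing moments, and no smoothness of the interpolant.

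Several ingredients are borrowed. The truncation is the limited translation of Efron and Morris (1971). Coordinatewise comparison of threshold risks was used for non-Gaussian noise by Neumann and Spokoiny (1995) and Averkamp and Houdré (2005). Lemma 4.1(a) is a sampling estimate of a familiar kind; compare Lemma 4.1 of DJ and Jaffard, Okada and Ueno (2010). For the lower bound, the idea of simulating sampled data from finitely many white noise coefficients comes from Lemma 3.3 of DJ. We only shorten that argument: rescaling the signal removes the need for least favorable priors and for an approximating isometry.

### 1.5. Contents

Section 2 fixes notation. Sections 3 and 4 prove Theorems 1.1 and 1.2 from four lemmas, which are proved in Section 5.

## 2. Sequence Space

The letter $c$ denotes positive constants that may depend on the fixed parameters, but never on $n$, $f$, the index $I$ or the estimator. We take $n$ sufficiently large.

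The orthonormal basis $(\psi_I)$ of $L^2[0,1]$ is indexed by dyadic intervals. Level $j\ge0$ consists of the $2^j$ intervals $[k2^{-j},(k+1)2^{-j})\subset[0,1)$, and level $-1$ of the single interval $[0,2)$. We write $\mathcal I_j$ for level $j$, and $j$ for the level of $I$. We assume only that $\psi_I$ is $C^1$, is supported in a fixed dilate of $I$ about its center, and satisfies $\|\psi_I\|_\infty\le c2^{j/2}$ and $\|\psi_I'\|_\infty\le c2^{3j/2}$. The bases in DJ have these properties, boundary wavelets included. It follows that

$$\|\psi_I\|_\infty+\|\psi_I'\|_1\le c2^{j/2},\qquad \|\psi_I'\|_2\le c2^j, \tag{2.1}$$

and that each point lies in at most $c$ supports from any one level.

If at most $c$ of the functions $h_k$ are nonzero at each point, Hölder's inequality gives

$$\Big\|\sum_k a_kh_k\Big\|_v\le c\,\|a\|_v\max_k\|h_k\|_v,\qquad 1\le v\le\infty. \tag{2.2}$$

### 2.1. The balls

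Let $\theta_I=\langle f,\psi_I\rangle$ and $\theta_{j\cdot}=(\theta_I)_{I\in\mathcal I_j}$. The Besov and Triebel norms of $f$ are

$$\Big(\sum_j\big(2^{j(\alpha+1/2-1/p)}\|\theta_{j\cdot}\|_p\big)^q\Big)^{1/q}
\quad\text{and}\quad
\Big\|\Big(\sum_I\big(2^{j(\alpha+1/2)}|\theta_I|1_I\big)^q\Big)^{1/q}\Big\|_{L^p[0,1]},$$

with suprema for infinite exponents. Deleting levels increases neither norm. On a single level $j$, both equal $2^{j(\alpha+1/2-1/p)}\|\theta_{j\cdot}\|_p$, up to a constant factor when $j=-1$.

Put $\alpha'=\alpha+1/2-\max(1/p,1/2)$. Either $\alpha'=\alpha$ or $\alpha'\ge1/2$, so $2\alpha'>r$. As in DJ, fix any $\lambda$ with $r/(2\alpha')<\lambda<1$, and take the cutoff level $j_0=\lceil\lambda\log_2n\rceil$. Let $P$ be the orthogonal projection onto

$$V=\mathrm{span}\{\psi_I:j\le j_0\},\qquad m=\dim V=2^{j_0+1}\le4n^\lambda.$$

Finally, set $u=\max(2,1+1/\alpha)$, so that

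$$u\ge2,\qquad 1/u<\alpha,\qquad 2/u>r. \tag{2.3}$$

**Lemma 2.1.** *Assume* (1.3). *Then*

(a) $\sup_{f\in\mathcal F}\|f-Pf\|_2^2\le cn^{-2\lambda\alpha'}=o(n^{-r})$;

(b) $\sup_{f\in\mathcal F}\sum_j2^{j/2}\|\theta_{j\cdot}\|_u\le c$;

(c) $M(\epsilon,\mathcal F)\ge n^{-r}/c$.

By (b) and (2.2), the wavelet series of $f\in\mathcal F$ converges uniformly. The values $f(t_i)$ are those of its continuous sum. By (c), errors of size $o(n^{-r})$ are negligible in both theorems.

### 2.2. The risks

Model (1.2) amounts to observing independent variables $y_I\sim N(\theta_I,\epsilon^2)$. By Parseval's identity, the coordinatewise estimator with rules $\eta=(\eta_I)$ has risk

$$R(\eta,f)=\sum_IE\big(\eta_I(\theta_I+\epsilon Z)-\theta_I\big)^2,$$

where $Z$ always denotes a standard normal variable.

## 3. Nothing Is Gained by Sampling

Define $T:V\to\mathbb R^{n+1}$ by $Tg=(g(t_i))_{i=0}^n$, and let $|\cdot|$ be the Euclidean norm.

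**Lemma 3.1.** *For all $g\in V$,*
$$\big|\,n^{-1}|Tg|^2-\|g\|_2^2\,\big|\le c\,(m/n)\|g\|_2^2.$$

**Proof of Theorem 1.1.** By the lemma, $\|T\|^2\le n\rho^2$, where $\rho=(1+cm/n)^{1/2}\to1$. Hence the matrix $\Sigma=\sigma^2\mathrm{Id}-\epsilon^2\rho^{-2}TT^*$ is nonnegative definite. Given white noise data, draw an independent $w\sim N(0,\Sigma)$ and form

$$y^\circ=\rho^{-1}T\Big(\sum_{j\le j_0}y_I\psi_I\Big)+w\ \sim\ N\big(T(Pf/\rho),\,\sigma^2\mathrm{Id}\big).$$

This is exactly the law of the data (1.1) for the function $Pf/\rho$, which belongs to $\mathcal F$ whenever $f$ does.

Let $\hat f$ be a sampled-data estimator with maximum risk $A<\infty$ over $\mathcal F$. By Minkowski's inequality, for $f\in\mathcal F$,

$$\big(E\|\rho\hat f(y^\circ)-f\|_2^2\big)^{1/2}\le\rho A^{1/2}+\|f-Pf\|_2.$$

Averaging $\rho\hat f(y^\circ)$ over $w$ gives a nonrandomized white noise estimator, whose risk is no larger by Jensen's inequality. Taking the infimum over $\hat f$ and using Lemma 2.1(a), we get

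$$M(\epsilon,\mathcal F)^{1/2}\le\rho\,\tilde M(n,\mathcal F)^{1/2}+o(n^{-r/2}).$$

Lemma 2.1(c) finishes the proof. ∎

## 4. Nothing Is Lost by Sampling

### 4.1. Empirical coefficients

Fix a bounded measurable function $\varphi$ that vanishes outside $[-K,K]$, for some integer $K$, and satisfies

$$\sum_{i\in\mathbb Z}\varphi(t-i)=1\quad\text{for all }t. \tag{4.1}$$

Integrating over $[0,1]$ shows that $\int\varphi=1$. The Deslauriers–Dubuc fundamental functions used in DJ qualify, since they are continuous, have compact support and reproduce constants. So does the indicator of $[-1/2,1/2)$.

With $\varphi_i(t)=\varphi(nt-i)$ and inner products over $[0,1]$, define

$$\tilde P_nf=\sum_{i=0}^nf(t_i)\varphi_i,\qquad y_I^{(n)}=\sum_{i=0}^n\tilde y_i\langle\varphi_i,\psi_I\rangle\quad(j\le j_0).$$

Then

$$y_I^{(n)}\sim N(\theta_I+b_I,\tau_I^2),\qquad b_I=\langle\tilde P_nf-f,\psi_I\rangle,\qquad \tau_I^2=\sigma^2\sum_{i=0}^n\langle\varphi_i,\psi_I\rangle^2.$$

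**Lemma 4.1.** *Assume* (1.3). *Then*

(a) $\sup_{f\in\mathcal F}\sum_{j\le j_0}b_I^2\le cn^{-2/u}$;

(b) $\max_{j\le j_0}|\tau_I/\epsilon-1|\le c(m/n)^{1/2}$.

DJ also add independent Gaussian noise to raise every $\tau_I$ to $\max_I\tau_I$. This preserves (a) and (b), so everything below holds with or without that step.

### 4.2. The construction

The next lemma takes the place of the operator bounds.

**Lemma 4.2.** *Let $\mathcal E$ be one of the four classes, and let $\epsilon>0$ and $L\ge2$. For each scalar rule $\eta\in\mathcal E$ there is a rule $\eta^*\in\mathcal E$ such that, for all $\mu,b\in\mathbb R$ and all $\tau$ with $|\tau/\epsilon-1|\le L^{-3}$,*

$$E\big(\eta^*(\mu+b+\tau Z)-\mu\big)^2\le\Big(1+\frac cL\Big)E\big(\eta(\mu+\epsilon Z)-\mu\big)^2+cL^6b^2+c\epsilon^2e^{-L}. \tag{4.2}$$

*Here $c$ is an absolute constant.*

Given any white noise rules $(\eta_I)$ from $\mathcal E$, take $L=\log n$ and set

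$$\hat f=\sum_{j\le j_0}\eta_I^*\big(y_I^{(n)}\big)\psi_I.$$

This is a sampled-data estimator of the same class.

### 4.3. Risk of the estimator

**Proof of Theorem 1.2.** Since $m/n\le4n^{\lambda-1}$, Lemma 4.1(b) shows that, for large $n$, $|\tau_I/\epsilon-1|\le L^{-3}$ whenever $j\le j_0$. Apply (4.2) with $(\mu,b,\tau)=(\theta_I,b_I,\tau_I)$ and sum over these $m$ indices. By Parseval's identity and Lemma 4.1(a),

$$E\|\hat f-f\|_2^2\le\Big(1+\frac c{\log n}\Big)R(\eta,f)+c(\log n)^6n^{-2/u}+\frac{cm}{n^2}+\|f-Pf\|_2^2.$$

The last three terms are $o(n^{-r})$, by (2.3), $m\le n$ and Lemma 2.1(a) respectively. Thus, uniformly in $f\in\mathcal F$ and in $\eta$,

$$E\|\hat f-f\|_2^2\le\Big(1+\frac c{\log n}\Big)R(\eta,f)+o(n^{-r}). \tag{4.3}$$

Take the supremum over $f$ and then the infimum over $\eta$. Since $M_{\mathcal E}(\epsilon,\mathcal F)\ge M(\epsilon,\mathcal F)\ge n^{-r}/c$, the theorem follows. ∎

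## 5. Proofs of Lemmas

### 5.1. Proof of Lemma 2.1

Let $f\in\mathcal F$. Deleting all levels but one gives $\|\theta_{j\cdot}\|_p\le c2^{-j(\alpha+1/2-1/p)}$. Hence, for $v\ge1$,

$$\|\theta_{j\cdot}\|_v\le c2^{j(1/v-1/p)_+}\|\theta_{j\cdot}\|_p\le c2^{-j(\alpha+1/2-\max(1/p,1/v))}. \tag{5.1}$$

(a) Take $v=2$ in (5.1), square, and sum over $j>j_0$.

(b) If $\alpha>1/p$, take $v=u$. The series is then dominated by a convergent geometric series, because $\alpha>\max(1/p,1/u)$. If $\alpha=p=q=1$, the series is at most $\sum_j2^{j/2}\|\theta_{j\cdot}\|_1$, which is at most a constant times the norm of $f$ in either scale.

(c) Let $j$ be the largest level with $2^{j(\alpha+1/2)}\epsilon\le C$, so that $2^j\ge n^{1/(2\alpha+1)}/c$. Every function with coefficients $\pm\epsilon$ on level $j$, and zero elsewhere, lies in $\mathcal F$. Under independent uniform signs the Bayes risk is $\beta2^j\epsilon^2$, where $\beta>0$ is the Bayes risk for one uniform sign observed in $N(0,1)$ noise. This is at least $n^{-r}/c$. ∎

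### 5.2. Proof of Lemma 3.1

Applying (2.2) and (2.1) on each level gives $\|g'\|_2\le c\sum_{j\le j_0}2^j\|g\|_2\le cm\|g\|_2$. For $h=g^2$ we have

$$h(0)\le\int_0^1h+\int_0^1|h'|,\qquad \Big|h(t_i)-n\int_{t_{i-1}}^{t_i}h\Big|\le\int_{t_{i-1}}^{t_i}|h'|\quad(1\le i\le n).$$

Adding these and using $\|h'\|_1\le2\|g\|_2\|g'\|_2$, we obtain

$$\big|\,|Tg|^2-n\|g\|_2^2\,\big|\le\|g\|_2^2+4\|g\|_2\|g'\|_2\le cm\|g\|_2^2.\qquad∎$$

### 5.3. Proof of Lemma 4.1

(a) For $I$ on any level, put $e_I=\tilde P_n\psi_I-\psi_I$. The value $e_I(t)$ involves $\psi_I$ only at $t$ and at the grid points within $K/n$ of $t$, of which there are at most $2K+1$. So $\|e_I\|_\infty\le c2^{j/2}$, and at each $t$ at most $c$ of the $e_I$ from one level are nonzero.

For $K/n\le t\le1-K/n$, (4.1) gives

$$|e_I(t)|=\Big|\sum_{i=0}^n\big(\psi_I(t_i)-\psi_I(t)\big)\varphi_i(t)\Big|\le c\int_{|s-t|\le K/n}|\psi_I'(s)|\,ds.$$

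Integrate this in $t$, and use the supremum bound on the two end intervals. By (2.1), $\|e_I\|_1\le c2^{j/2}/n$. Therefore

$$\|e_I\|_u\le\|e_I\|_\infty^{1-1/u}\|e_I\|_1^{1/u}\le c2^{j/2}n^{-1/u}.$$

The wavelet series of $f$ converges uniformly, so $\tilde P_nf-f=\sum_j\sum_{I\in\mathcal I_j}\theta_Ie_I$. By Bessel's inequality, $u\ge2$, (2.2) and Lemma 2.1(b),

$$\Big(\sum_{j\le j_0}b_I^2\Big)^{1/2}\le\|\tilde P_nf-f\|_u\le cn^{-1/u}\sum_j2^{j/2}\|\theta_{j\cdot}\|_u\le cn^{-1/u}.$$

(b) Fix $I$ with $j\le j_0$ and put $a_i=n\langle\varphi_i,\psi_I\rangle$, so that $\tau_I/\epsilon=|a|/\sqrt n$. For $K\le i\le n-K$ we have $n\int_0^1\varphi_i=1$, and hence

$$|a_i-\psi_I(t_i)|\le c\int_{|s-t_i|\le K/n}|\psi_I'(s)|\,ds.$$

For the other $2K$ indices the difference is at most $c\|\psi_I\|_\infty$. By (2.1),

$$|a-T\psi_I|\le\sum_{i=0}^n|a_i-\psi_I(t_i)|\le c2^{j/2}\le c\sqrt m.$$

Lemma 3.1 gives $|T\psi_I|/\sqrt n=1+O(m/n)$, and (b) follows. ∎

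### 5.4. Proof of Lemma 4.2

Each class is invariant under the rescaling $\eta\mapsto\eta(\epsilon\,\cdot)/\epsilon$, so we may take $\epsilon=1$.

*Linear rules.* The rule $ay$ has risk $(1-a)^2\mu^2+a^2$, which does not increase when $a$ is replaced by the nearest point of $[0,1]$. Let $\eta^*$ be the resulting rule. For $0\le a\le1$, the left side of (4.2) is

$$\big((a-1)\mu+ab\big)^2+a^2\tau^2\le(1+1/L)\big[(1-a)^2\mu^2+a^2\big]+(1+L)b^2,$$

since $\tau^2\le1+1/L$. This proves (4.2) for $\mathcal E_L$.

*Truncation.* In the other three classes we choose $\eta^*$ so that, for all $y$ and $\mu$,

$$|\eta^*(y)-y|\le2L, \tag{5.2}$$

$$|\eta^*(y)-\mu|\le|\eta(y)-\mu|\quad\text{if }|y-\mu|\le L. \tag{5.3}$$

For $\mathcal E_N$ and $\mathcal E_S$, let $\eta^*(y)$ be the point of $[y-L,y+L]$ nearest to $\eta(y)$. Then (5.2) is clear, and (5.3) holds because the interval contains $\mu$. A soft threshold at $\kappa$ becomes the soft threshold at $\min(\kappa,L)$, so the class is preserved.

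For $\mathcal E_H$, lower the threshold $\kappa$ to $\min(\kappa,2L)$, which gives (5.2). The rule changes only where $2L\le|y|<\kappa$, and there $\eta(y)=0$ and $\eta^*(y)=y$. If also $|y-\mu|\le L$, then $|\mu|\ge L\ge|y-\mu|$, which is (5.3).

Now put $X=b+\tau Z$ and $D=\eta^*(\mu+X)-\mu$. We must bound $ED^2$. By (5.2), $|D|\le|X|+2L$.

*Large bias: $|b|>L^{-2}$.* Here $L^2<L^6b^2$, so

$$ED^2\le2b^2+2\tau^2+8L^2\le cL^6b^2.$$

*Small bias: $|b|\le L^{-2}$.* For $|x|\le L$, the logarithm of the ratio of the density of $X$ to that of $Z$ is

$$-\log\tau+\frac{x^2}2\Big(1-\frac1{\tau^2}\Big)+\frac{xb}{\tau^2}-\frac{b^2}{2\tau^2}\le\frac cL.$$

The ratio is therefore at most $1+c/L$ on $[-L,L]$. With (5.3), this gives

$$E\big[D^2;\,|X|\le L\big]\le(1+c/L)\,E\big(\eta(\mu+Z)-\mu\big)^2.$$

When $|X|>L$ we have $|D|\le3|X|$. Since $|b|\le1/4$ and $\tau\le9/8$,

$$E\big[D^2;\,|X|>L\big]\le9e^{-L}E\big[X^2e^{|X|}\big]\le ce^{-L}.$$

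Adding the last two bounds proves (4.2). ∎

## References

Averkamp, R. and Houdré, C. (2005). Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *Ann. Statist.* **33**, 2164-2193.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24**, 2384-2398.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26**, 879-921.

Donoho, D. L. and Johnstone, I. M. (1999). Asymptotic minimaxity of wavelet estimators with sampled data. *Statist. Sinica* **9**, 1-32.

Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I: the Bayes case. *J. Amer. Statist. Assoc.* **66**, 807-815.

Jaffard, S., Okada, M. and Ueno, T. (2010). Approximate sampling theorem and the order of smoothness of the Besov space. *RIMS Kôkyûroku Bessatsu* **B18**.

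Johnstone, I. M. (2019). *Gaussian Estimation: Sequence and Wavelet Models.* Book draft, Stanford University.

Neumann, M. H. and Spokoiny, V. G. (1995). On the efficiency of wavelet estimators under arbitrary error distributions. *Math. Methods Statist.* **4**, 137-166.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36**, 1957-1982.
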